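# The evaluation complexity of block-separable monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many evaluations are needed to solve a convex constrained monotone equation whose mapping splits into blocks of fixed size $d\ge2$. The mapping is $L$-Lipschitz, the constraint set is known and may couple all blocks, and a solution lies within distance $R$ of the starting point. Only evaluations of the mapping are counted. Put $\Lambda=LR/\varepsilon$. A deterministic derivative-free method finds a feasible point with residual at most $\varepsilon$ in $O_d(\Lambda^{1-2/d}\log^3(n\Lambda))$ evaluations, where $n$ is the number of unknowns. For $d\ge3$, every randomized method needs $\Omega_d(\Lambda^{1-2/d}/\log^6\Lambda)$ evaluations on some problem with $\log n=O_d(\log^3\Lambda)$. Thus blocks of size two admit a polylogarithmic count, blocks of size three do not, and the exponent $1-2/d$ is exact. The lower bound extends to unconstrained monotone equations with a known sparsity pattern having at most $4d$ entries in each row and column.

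**Keywords:** nonlinear monotone equations; derivative-free method; hyperplane projection technique; sparsity; oracle complexity

**Mathematics Subject Classification:** 90C56, 90C60, 65H10

## 1. Introduction

We study the constrained system

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and monotone:

$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in\mathbb R^n. \tag{1.2}$$

A solution is assumed to lie within distance $R$ of a given point $x^0$. We seek $x\in\Omega$ with $\|F(x)\|\le\varepsilon$, and we write $\Lambda=LR/\varepsilon$.

Large instances are commonly solved by derivative-free versions of the hyperplane projection method of Solodov and Svaiter [1]. Wang *et al.* [2] included convex constraints, and Li and Li [3] used conjugate gradient directions. Fang [4] recently proposed a method based on the RMIL direction and proved its global convergence. With a suitable fixed step, the usual Fejér argument bounds the cost of the basic projection method by $O(\Lambda^2)$ evaluations. Without constraints, the optimal order is $\Lambda$ [5, 6].

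These guarantees ignore a feature of the problems on which such methods are used: each equation involves few unknowns. Six of the ten test mappings in [4] act coordinate by coordinate, and the other four are tridiagonal. The classical lower bounds do not cover problems with a known pattern of this kind. Their hard instances are banded, but they either restrict the method to linear combinations of earlier answers [7], or hide the instance by a rotation that destroys its sparsity [6, 8]. In fact, an affine tridiagonal mapping is determined by four evaluations, by the technique of Curtis, Powell and Reid [9].

Structure is known to help in other settings. Griewank and Toint [10] exploited partial separability in quasi-Newton methods. Hochbaum and Shanthikumar [11] minimized sums of univariate convex functions over polyhedra, at a cost depending on subdeterminants. The work closest to our method is that of Dong *et al.* [12]. They minimize a sum of low-dimensional convex functions with a nearly linear total number of calls to individual terms. One evaluation of $F$ queries all blocks at once, so our question concerns the number of parallel rounds.

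We answer this question for block-separable mappings

$$F(x)=(F_1(x_1),\dots,F_m(x_m)),\qquad x_i\in\mathbb R^d,\quad n=md. \tag{1.3}$$

Smaller blocks are included by adding coordinates that $F$ ignores and that $\Omega$ fixes at zero. A method knows $\Omega$, the partition, $x^0$, $L$, $R$ and $\varepsilon$. It may evaluate $F$ anywhere. All other computations are exact and free of charge.

For every fixed $d\ge2$, we show that the worst-case number of evaluations in high dimension is

$$\Lambda^{1-2/d},$$

up to powers of $\log(n\Lambda)$ (Theorems 3.4 and 4.5). The upper bound uses a parallel cutting-plane rule under which *every* block is cut only logarithmically many times. The lower bound hides a sequential search, as in Nemirovski's work on parallel complexity [13], but does so with convex sets of fixed dimension.

Section 2 describes the method, and Section 3 analyses it. Section 4 constructs the hard problems. Section 5 applies them to unconstrained sparse systems, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $P_K$ for the projection onto $K$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$.

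## 2. Algorithm

In this section and the next, we translate and rescale so that $x^0=0$ and $L=R=1$. Thus $\varepsilon=1/\Lambda$, and we assume $\varepsilon\le1/2$. We replace $\Omega$ by $\Omega\cap B(0,1)$ and put

$$\rho=\frac{\varepsilon^2}{600n},\qquad \delta=\varepsilon^{2/d}. \tag{2.1}$$

We first apply the separation idea of [1] to one block. To *test* a point $y\in\mathbb R^d$ in block $i$, compute $F_i(y)$. The point is *accepted* if $\|F_i(y)\|\le6\rho$. Otherwise it is *rejected*, and the test returns the half-space

$$\{w:F_i(z)^T(w-y)\le0\},\qquad z=y-\tfrac12F_i(y). \tag{2.2}$$

Two evaluations of $F$ test one point in every block.

The first procedure tabulates the directions in which accepted points are seen from a centre $o$. It combines the centre-of-gravity method [14] with the polytope approximation of Bronshteyn and Ivanov [15]. Recording directions instead of positions saves one dimension.

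**Procedure A.** The input is a block and a point $o\in B(0,2)\subset\mathbb R^d$. For each signed coordinate vector $e$ and each $h\in\{2\rho,4\rho,8\rho,\dots\}$ with $h\le2$, set

$$Y=\{v:h\le e^Tv\le4h,\ \|v\|_\infty\le2e^Tv\},\qquad \pi(v)=\frac{v}{e^Tv}-e\in e^\perp .$$

Take a $\sqrt\delta$-net with $O(\delta^{-(d-2)/2})$ points on the sphere of radius $2\sqrt d+1$ in $e^\perp$. For each net point $\zeta$, put $\varphi(v)=\|\pi(v)-\zeta\|^2$ and start from the body $\{v\in Y:\|o+v\|\le2\}$. If its interior is nonempty, repeat the following $\lceil3d\ln(30d/(\rho\delta))\rceil$ times.

Let $v$ be the centroid of the current body, and test $o+v$. If it is rejected, intersect the body with the returned half-space, translated by $-o$. If it is accepted, intersect the body with a half-space that has $v$ on its boundary and contains the convex set $\{v'\in Y:\varphi(v')<\varphi(v)\}$.

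The output is the convex hull of $o$ and all accepted points.

The second procedure chooses test points for all blocks together. It uses the characteristic function of a cone, familiar from barrier theory [16], and the function

$$V(\xi,a)=\begin{cases}2a^2-4a\|\xi\|,&\|\xi\|\le a,\\-2\|\xi\|^2,&\|\xi\|\ge a.\end{cases}$$

This is the Burkholder function behind Doob's maximal inequality. See [17] for the pathwise inequality and [18] for the use of such functions in online algorithms. The function is concave in $\xi$ and satisfies

$$V(\xi,a)\ge a^2-4\|\xi\|^2. \tag{2.3}$$

**Procedure B.** The input is a compact convex set $X\subset(\mathbb R^k)^m$ and convex bodies $Q_i\subseteq B(0,5)\subset\mathbb R^k$. Initially

$$a_i=0,\qquad w_i=w^0:=\big(k!\,m^{k+2}\operatorname{vol}B(0,5)\big)^{-1}.$$

Let $C_i=\{(s,s\xi):s\ge0,\ \xi\in Q_i\}$. For linear forms $\ell_i$ on $\mathbb R^{k+1}$, define

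$$Z_i(\ell_i)=\int_{C_i}e^{-\ell_i(p)}\,dp,\qquad \Psi(\ell)=\max_{\xi\in X}\sum_i\big[\ell_i(1,\xi_i)+V(\xi_i,a_i)\big].$$

In each round, find $\ell$ attaining

$$\Phi=\min_\ell\Big[\sum_iw_iZ_i(\ell_i)+\Psi(\ell)\Big]. \tag{2.4}$$

Propose a point $\xi\in X$ that attains $\Psi(\ell)$ and satisfies

$$(1,\xi_i)=w_i\int_{C_i}p\,e^{-\ell_i(p)}\,dp,\qquad i=1,\dots,m. \tag{2.5}$$

Lemma 3.3 shows that these choices exist in our setting. Each block may then receive a *cut*, meaning a half-space with $\xi_i$ on its boundary. If it does, intersect $Q_i$ with this half-space and multiply $w_i$ by $3/2$. Finally, replace every $a_i$ by $\max\{a_i,\|\xi_i\|\}$.

The complete method maintains a feasible point $x$ and a point $o$ of small residual, and moves them towards each other.

**Algorithm 2.1.**

**Step 0.** Set $J=\lceil3(d+3)\ln(1020m^2/\rho)\rceil$ and $T=\lceil100J\delta/\varepsilon\rceil$. Choose $x\in\Omega$. In each block, start from $B(0,2)$, and repeatedly test the centroid and cut by (2.2) until a point $o_i$ is accepted.

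**Step 1.** If $\|o-x\|\le\varepsilon/2$, return $x$.

**Step 2.** Run Procedure A with centre $o_i$ in all blocks simultaneously. Call the outputs $S_i$.

**Step 3.** Run $T$ rounds of Procedure B with $k=d+1$ and

$$X=\{((v_i,s_i))_{i=1}^m:o+v\in\Omega,\ 0\le s_i\le3\},$$

$$Q_i=\{(v,s)\in B(0,5):\operatorname{dist}(o_i+v/3,S_i)\le\delta s+(d+2)\rho\}.$$

Given the proposal $(v^t,s^t)$ of round $t$, test $y^t=o+v^t$ in every block. If block $i$ accepts, put $p_i^t=o_i+v_i^t/3$. If it returns a half-space $H$, give it the cut $\{(v,s):o_i+v\in H\}$ and put $p_i^t=P_{S_i}(o_i+v_i^t/3)$.

**Step 4.** Set $o:=\frac1T\sum_tp^t$ and $x:=\frac23x+\frac1{3T}\sum_ty^t$. Go to Step 1.

## 3. Convergence analysis

In the normalization of Section 2, our hypotheses read as follows.

**Assumption 3.1.** *(1) The mapping $F$ has the form (1.3) with $d\ge2$, and is monotone and $1$-Lipschitz on $\mathbb R^n$.*

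*(2) There is $x^*\in\Omega\subseteq B(0,1)$ with $F(x^*)=0$.*

We use Grünbaum's inequality in the following form [19]: a closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$.

Let $G_i$ be the convex hull of $\{y\in B(0,2):\|F_i(y)\|\le6\rho\}$, and let $G=\prod_iG_i$.

**Lemma 3.1.** *Under Assumption 3.1, every half-space returned by a test in block $i$ contains $B(x_i^*,\rho)$. Moreover, $\|F(p)\|\le\varepsilon/2$ for every $p\in G$.*

*Proof.* For any $y$ and $z=y-F_i(y)/2$, Lipschitz continuity gives

$$F_i(z)^T(y-z)\ge\tfrac14\|F_i(y)\|^2,\qquad \tfrac12\|F_i(y)\|\le\|F_i(z)\|\le\tfrac32\|F_i(y)\|. \tag{3.1}$$

Monotonicity gives $F_i(z)^T(z-x_i^*)\ge0$. For a rejected $y$ we therefore have

$$F_i(z)^T(y-x_i^*)\ge\tfrac16\|F_i(z)\|\|F_i(y)\|>\rho\|F_i(z)\|.$$

This proves the first assertion.

Now let $p_i\in G_i$ and $z=p_i-F_i(p_i)/2$. Since $\|F_i(p_i)\|\le\|p_i-x_i^*\|\le3$, we have $\|z\|\le4$. Every $y\in B(0,2)$ with $\|F_i(y)\|\le6\rho$ satisfies

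$$F_i(z)^T(y-z)\le F_i(y)^T(y-z)\le36\rho.$$

The left side is affine in $y$, so its bound also holds at $p_i$. By (3.1), $\|F_i(p_i)\|^2\le144\rho$. Summing over the blocks and using (2.1) completes the proof. □

**Lemma 3.2.** *Under Assumption 3.1, Procedure A uses $O(\delta^{-(d-2)/2}\log^2(n/\varepsilon))$ tests. If $o_i\in G_i$, its output satisfies $S_i\subseteq G_i$ and*

$$\operatorname{dist}(o_i+v^*/3,S_i)\le\delta\|v^*\|+\sqrt d\,\rho,\qquad v^*=x_i^*-o_i. \tag{3.2}$$

*Proof.* The count and the inclusion follow from the construction. If $\|v^*\|_\infty<3\rho$, then (3.2) holds because $o_i\in S_i$. Otherwise, since $\|v^*\|\le3$, the procedure uses a pair $e,h$ with

$$\tfrac32h\le e^Tv^*=\|v^*\|_\infty\le3h.$$

As $h\ge2\rho$, the starting body for this pair contains $B(v^*,\rho)$.

Fix a net point $\zeta$ and put $\sigma=\rho\delta/(15d)$. By Grünbaum's inequality, the final body has smaller volume than $B(v^*,\sigma)$. Hence some $v'\in B(v^*,\sigma)$ was cut off. By Lemma 3.1, this happened at an accepted point $o_i+v_\zeta$, so $\varphi(v_\zeta)\le\varphi(v')$.

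On $Y$, the map $\pi$ is $3\sqrt d/h$-Lipschitz and $\|\pi-\zeta\|\le5\sqrt d$. Thus $\varphi$ is $30d/h$-Lipschitz, and

$$\|\pi(v_\zeta)-\zeta\|^2\le\|\pi(v^*)-\zeta\|^2+\delta. \tag{3.3}$$

Let $u=\pi(v^*)$, let $W$ be the convex hull of the points $\pi(v_\zeta)$, and let $\gamma=\operatorname{dist}(u,W)$. We claim that $\gamma\le\delta$. If $\gamma>0$, choose a unit vector $\nu\in e^\perp$ with $\nu^T(u-s)\ge\gamma$ for all $s\in W$. Since $\|u\|\le2\sqrt d$, the point $\zeta'=u+t\nu$ lies on the sphere for some $t\ge1$. Choose a net point $\zeta$ with $\|\zeta-\zeta'\|^2\le\delta$. For $s=\pi(v_\zeta)$,

$$\begin{aligned}\|s-\zeta\|^2-\|u-\zeta\|^2&=\|s-u\|^2+2t\nu^T(u-s)+2(s-u)^T(\zeta'-\zeta)\\&\ge2\gamma-\delta.\end{aligned}$$

Together with (3.3), this proves the claim.

Finally, put $\alpha=e^Tv^*/3\le h$. Each point $\alpha(e+\pi(v_\zeta))$ lies on the segment $[0,v_\zeta]$. Therefore $o_i+\alpha(e+W)\subseteq S_i$. Since $v^*/3=\alpha(e+u)$, the distance in (3.2) is at most $\alpha\delta\le\delta\|v^*\|$. □

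The next lemma holds for any number of rounds, and the cuts may be chosen by an adversary.

**Lemma 3.3.** *In Procedure B, suppose that there is $\xi^*\in X$ such that, for every $i$, the initial body $Q_i$ and all cuts given to block $i$ contain $B(\xi_i^*,\rho)$. Then the procedure is well defined, and its proposals lie in $X\cap\prod_iQ_i$. Each block receives at most $3(k+2)\ln(1020m^2/\rho)$ cuts, and at all times*

$$\sum_ia_i^2\le\Gamma:=2+4\|\xi^*\|^2. \tag{3.4}$$

*Proof.* The function $Z_i$ is convex and lower semicontinuous. It is finite exactly on the open set of forms with $\ell_i(1,\cdot)>0$ on $Q_i$. There it is smooth, and

$$Z_i(\ell_i)=k!\int_{Q_i}\ell_i(1,\xi)^{-(k+1)}\,d\xi. \tag{3.5}$$

Taking $\xi=\xi^*$ in $\Psi$ and using (2.3), we see that the objective in (2.4) is at least

$$\sum_i\big[w_iZ_i(\ell_i)+\ell_i(1,\xi_i^*)+a_i^2\big]-4\|\xi^*\|^2. \tag{3.6}$$

An affine function that is positive on $B(\xi_i^*,\rho)$ has gradient norm at most its central value divided by $\rho$. The sublevel sets of the objective are therefore compact, and the minimum is attained.

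The subdifferential of $\Psi$ consists of the vectors $((1,\xi_i))_i$ for which $\xi$ attains the maximum, because these maximizers form a compact convex set. Hence (2.5) is the optimality condition for (2.4). It says that $(1,\xi_i)$ is a positive multiple of the centroid of the density proportional to $e^{-\ell_i}$ on $C_i$. In particular, $\xi_i\in Q_i$.

We next show that $\Phi$ never increases. Keep the old minimizer $\ell$ during an update. A cut through $\xi_i$ induces a cut of $C_i$ through the origin and the centroid. It multiplies $Z_i(\ell_i)$ by at most $1-1/e<2/3$, so $w_iZ_i(\ell_i)$ does not increase.

If $a_i$ changes, the old and new functions $V(\cdot,a_i)$ both have value $-2\|\xi_i\|^2$ and gradient $-4\xi_i$ at $\xi_i$. By concavity, $\xi$ is still a maximizer in $\Psi(\ell)$, and the maximum is unchanged. Thus $\Phi$ does not increase.

Initially, the choice $\ell_i(1,\cdot)\equiv1/m$ gives $\Phi\le2$. At every later minimizer, the sum over $i$ in (3.6) is consequently at most $\Gamma$. All its terms are nonnegative, which proves (3.4).

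It also follows that $0<\ell_i(1,\cdot)\le2\Gamma$ on $B(\xi_i^*,\rho)$. By (3.5),

$$\Gamma\ge w_i\,k!\operatorname{vol}B(0,\rho)\,(2\Gamma)^{-(k+1)}.$$

Hence $w_i/w^0\le(10\Gamma m/\rho)^{k+2}$. Since $\Gamma\le102m$ and each cut multiplies $w_i$ by $3/2$, the bound on the number of cuts follows. □

**Theorem 3.4.** *Let $F$ be monotone, $L$-Lipschitz and of the form (1.3), with $d\ge2$. Suppose that (1.1) has a solution within distance $R$ of $x^0$, and let $\Lambda=LR/\varepsilon\ge2$. Then Algorithm 2.1 returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ after at most*

$$C\,\Lambda^{1-2/d}\log^3(n\Lambda)$$

*evaluations of $F$.*

*Proof.* We work in the normalization above. By Lemma 3.1 and Grünbaum's inequality, Step 0 ends after $O(\log(1/\rho))$ tests. The relations $o\in G$ and $x\in\Omega$ then hold, and convexity preserves them.

Consider one pass through Steps 2–4. Put $\Delta=\|o-x\|$ and

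$$\xi_i^*=(x_i^*-o_i,\ \|x_i^*-o_i\|).$$

Then $\xi^*\in X$ and $\|\xi_i^*\|\le3\sqrt2$. By Lemma 3.2, $Q_i$ contains $B(\xi_i^*,\rho)$. By Lemma 3.1, so do all cuts. Also $\|\xi^*\|^2\le2(2+\Delta)^2$. Lemma 3.3 shows that every block rejects at most $J$ times, and that the final vector $a$ satisfies $\|a\|\le3(2+\Delta)$.

The difference $p_i^t-(o_i+v_i^t/3)$ vanishes when block $i$ accepts. Otherwise its norm is at most $\delta a_i+(d+2)\rho$, by the definition of $Q_i$. The new points therefore satisfy $o^+-x^+=\frac23(o-x)+r$, where

$$\|r\|\le\frac{J\delta}{T}\|a\|+(d+2)\rho\sqrt m\le0.03\,\varepsilon(2+\Delta)+0.01\,\varepsilon.$$

Thus $\Delta^+\le\frac34\Delta+0.07\varepsilon$. Initially $\Delta\le2\sqrt m+1$, so the method stops after $O(\log(n/\varepsilon))$ passes. At that point, Lemma 3.1 gives

$$\|F(x)\|\le\|F(o)\|+\|o-x\|\le\varepsilon.$$

Each pass costs $O(\delta^{-(d-2)/2}\log^2(n/\varepsilon))+2T$ evaluations. Since $\delta^{-(d-2)/2}=\delta/\varepsilon=\Lambda^{1-2/d}$, the stated bound follows. □

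## 4. Worst-case test problems

We now show that the exponent cannot be improved. The hard problems come from systems of convex constraints, each in at most $d$ variables. A nearly feasible point must follow a hidden sequence of states. With high probability, each evaluation uncovers at most one more state.

Fix $d\ge3$ and a sufficiently large power of two $M$. The notation of this section is independent of Sections 2 and 3. Put

$$\beta=4\log_2M,\quad q=2^\beta,\quad g=2\beta,\quad b=2g\beta,\quad h=gb,\quad N=\Big\lfloor\frac M{4b}\Big\rfloor,\quad D=N+1.$$

By a volume argument, there is a set $\Theta$ of $M$ unit vectors in $\mathbb R^{d-1}$ whose pairwise squared distances are at least $8\delta$, where

$$\delta=cM^{-2/(d-2)}<1.$$

For $S\subseteq\Theta$, define the cone

$$K_S=\{(u,y)\in\mathbb R\times\mathbb R^{d-1}:(1-\delta)\|y\|\le u,\ \ \theta^Ty\le u\ \ \forall\theta\in S\}.$$

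**Lemma 4.1.** *If $\theta\in\Theta\setminus S$, then $(1-\delta,\theta)\in K_S$. For each $w\in\mathbb R^d$ there is $\theta_w\in\Theta$, independent of $S$, such that $P_{K_S}(w)$ depends on $S$ only through whether $\theta_w\in S$.*

*Proof.* Suppose that $(u,y)\in K_\emptyset$ and $\theta^Ty\ge u$. If also $\theta'^Ty>u$, then $y\ne0$, and $e=y/\|y\|$ satisfies $\|e-\theta\|^2\le2\delta$ and $\|e-\theta'\|^2<2\delta$. This forces $\theta'=\theta$. So the inequalities of all other directions hold at $(u,y)$, which proves the first assertion.

Let $p=P_{K_\emptyset}(w)$. If $p\in K_\Theta$, then $P_{K_S}(w)=p$ for every $S$. Otherwise $p$ violates the inequality of exactly one direction $\theta$. For $\theta\notin S$ the projection is again $p$. For $\theta\in S$, the point $P_{K_{\{\theta\}}}(w)$ satisfies $\theta^Ty=u$. It therefore lies in $K_S$ and equals $P_{K_S}(w)$. □

**The hidden data.** A *line* $\lambda=(\mu,\nu)\in\mathbb F_q^2$ is the function $\lambda(r)=\mu r+\nu$. Assign to each slope a vector of $\Theta$, using every vector $q/M$ times, and write $\theta(\lambda)$ for the vector assigned to the slope of $\lambda$. A *state* is a tuple $\sigma=(\lambda_1,\dots,\lambda_g)$ of lines, which we identify with a word of $b$ bits.

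Let $\sigma^0=0$, and let $\sigma^1,\dots,\sigma^D$ be independent uniform states, with $\sigma^j=(\lambda_1^j,\dots,\lambda_g^j)$. There is a *cell* $(j,a,r,c,\theta)$ for each $0\le j<D$, $1\le a\le g$, $r,c\in\mathbb F_q$ and $\theta\in\Theta$. We call $j$ its *level*. The $g$ cells

$$\big(j,a,r,\lambda_a^j(r),\theta(\lambda_a^j)\big),\qquad a=1,\dots,g,$$

form the *row* $(j,r)$. Fill all cells with independent uniform $b$-bit words, conditioned on the bitwise sum modulo two in each row $(j,r)$ being $\sigma^{j+1}$. This is the usual additive secret sharing.

Let $w^{j,r}\in\{0,1\}^h$ be the concatenation of the words of row $(j,r)$. Position $k$ belongs to word $a(k)=\lceil k/b\rceil$. By "bit $k$" of a cell with $a=a(k)$ we mean its bit number $k-(a-1)b$.

**Sums along lines.** We compute line sums by the Fourier slice formula for the finite Radon transform; compare [20]. Let $\chi(c)=(-1)^{\operatorname{Tr}(c)}$ on $\mathbb F_q$. For $f:\mathbb F_q^2\to\mathbb R$, set

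$$\hat f(\alpha,\xi)=\frac1q\sum_{r,c}\chi(\alpha r+\xi c)f(r,c),\qquad \mathcal Rf(\mu,\nu)=\frac1{\sqrt q}\sum_{\xi\ne0}\chi(\xi\nu)\hat f(\xi\mu,\xi).$$

Orthogonality of characters gives

$$\sum_rf(r,\lambda(r))=\sqrt q\,\mathcal Rf(\lambda)+\hat f(0,0). \tag{4.1}$$

The matrix $q^{-1/2}(\chi(\xi c))$ is a Walsh–Hadamard matrix up to ordering, and $(\mu,\xi)\mapsto(\xi\mu,\xi)$ is injective for $\xi\ne0$. Fast Walsh–Hadamard transforms thus compute $\hat f$ in $2\beta$ layers and $\mathcal Rf$ in $\beta$ further layers. Every gate has the form $p=(p'\pm p'')/\sqrt2$, possibly with a zero input. Each variable enters at most two gates, and each layer is a linear map of norm at most one.

**The constraints.** To *link* a set of variables to a variable $z$, make them the leaves of a balanced binary tree with root $z$. Put new variables at the other nodes, and require each child to be at most its parent. The system has five groups of constraints.

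**(C1)** For $0\le j<D$, $r\in\mathbb F_q$, each state $\sigma$ and each binary string $w$ with $|w|\le h$, introduce a variable $t(j,r,\sigma,w)$. Introduce also $t(D,r,\sigma,\emptyset)$. Require $t(0,r,\sigma^0,\emptyset)\ge1$ and, for $j<D$ and $|w|<h$,

$$t(j,r,\sigma,w)\le t(j,r,\sigma,w0)+t(j,r,\sigma,w1).$$

**(C2)** For each $j<D$, $r$ and $\sigma'$, link to $t(j+1,r,\sigma',\emptyset)$ all variables $t(j,r,\sigma,w)$ such that $|w|=h$ and the $g$ words of $w$ sum to $\sigma'$.

An *array* is a triple $A=(j,k,\omega)$ with $0\le j<D$, $1\le k\le h$ and $\omega\in\{0,1\}$. For each array and each $(r,c)$, link to a new variable $z_A(r,c)$ all $t(j,r,\sigma,w)$ with $|w|=k$, $w_k=\omega$ and $\lambda_{a(k)}(r)=c$, where $\sigma=(\lambda_1,\dots,\lambda_g)$. All these trees have depth at most $b+h\le2h$.

**(C3)** For each $A=(j,k,\omega)$ and each $(r,c)$, introduce $u_A,v_A\in\mathbb R$ and $y_A\in\mathbb R^{d-1}$, where we omit the argument $(r,c)$. Require

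$$(u_A,y_A)\in K_S,\qquad v_A=u_A+\delta z_A,\qquad \|y_A\|\le v_A.$$

Here $S$ is the set of $\theta$ for which bit $k$ of the cell $(j,a(k),r,c,\theta)$ differs from $\omega$.

**(C4)** For each array, introduce the variables and gate equations that compute the above transforms of $v_A$ and of each coordinate of $y_A$. Require the variables representing their Fourier coefficients at $(0,0)$ to lie in $[-1,1]$. On the output variables, require

$$\mathcal Rv_A(\lambda)-\theta(\lambda)^T\mathcal Ry_A(\lambda)\le2/\sqrt q\quad\text{for every line }\lambda. \tag{4.2}$$

**(C5)** For each $r$, make the variables $t(D,r,\sigma,\emptyset)$ the leaves of a binary tree of depth $b$. Require $\sqrt{p'^2+p''^2}\le p$ at each node $p$ with children $p',p''$. Require the root to lie in $[-1,1]$.

Every constraint involves at most $d$ variables, and every variable occurs in at most four constraints. Only the cones $K_S$ depend on the hidden data.

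Give each constraint private copies of its variables, padded to $d$ coordinates, and let $K_i\subseteq\mathbb R^d$ be its feasible set. Let $\Omega$ be the subspace on which copies of the same variable agree and the padding vanishes. Define

$$K=\prod_iK_i,\qquad F=I-P_K. \tag{4.3}$$

This mapping is monotone, $1$-Lipschitz and of the form (1.3). The subspace $\Omega$ does not depend on the hidden data, and $\log n=O(h)$. We identify points of $\Omega$ with assignments of the variables.

**Lemma 4.2.** *There is $x^*\in\Omega\cap K$ with $\|x^*\|\le R_M:=Ch\sqrt{qD}$.*

*Proof.* Set $t(j,r,\sigma^j,w)=1$ when $w$ is a prefix of $w^{j,r}$, and set $t(D,r,\sigma^D,\emptyset)=1$. Set all other $t$-variables to zero. Give each node of the trees in (C2) and (C5) the maximum of the leaves below it. This satisfies (C1), (C2) and (C5).

Fix $A=(j,k,\omega)$ and let $\lambda^*=\lambda^j_{a(k)}$. Then $z_A(r,c)=1$ if $c=\lambda^*(r)$ and $w_k^{j,r}=\omega$, and $z_A(r,c)=0$ otherwise. Put

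$$u_A=(1-\delta)z_A,\qquad v_A=z_A,\qquad y_A=z_A\theta(\lambda^*).$$

By Lemma 4.1, (C3) holds. Give the circuit variables their exact values. At most $q$ positions have $z_A=1$, so the Fourier coefficients at $(0,0)$ lie in $[-1,1]$.

For a line $\lambda$, the function $f=v_A-\theta(\lambda)^Ty_A$ takes values in $[0,2]$ and is supported on the graph of $\lambda^*$. It vanishes if $\lambda=\lambda^*$. Distinct lines meet at most once, so in either case $\sum_rf(r,\lambda(r))\le2$. Since $\hat f(0,0)\ge0$, identity (4.1) gives (4.2).

For each pair $(j,r)$, the variables of (C1)–(C3) have $O(h^2)$ nonzero values, all bounded by one. The circuits of each of the $2hD$ arrays contribute $O(q\beta)$ to the squared norm, and (C5) contributes $O(qb)$. Since $\beta\le b\le h$, the norm bound follows. □

**Lemma 4.3.** *Let $\varepsilon_M=c\,\delta\sqrt q/(h\sqrt D)$, with $c$ sufficiently small. If $x\in\Omega$ and $\|F(x)\|\le\varepsilon_M$, then*

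$$\mathcal L(x)=\Big\{\sigma:\frac1q\sum_rt(D,r,\sigma,\emptyset)\ge\frac23\Big\}$$

*contains $\sigma^D$ and has at most nine elements.*

*Proof.* Let $e_i=\operatorname{dist}(x_i,K_i)$ and $E=\|e\|=\|F(x)\|$. Every equation or inequality written in constraint $i$ is violated by at most $2e_i$. Let $E_A$ be the norm of the part of $e$ belonging to (C3) and (C4) for the array $A$.

Fix $A=(j,k,\omega)$. Put $\lambda=\lambda^j_{a(k)}$ and $f=v_A-\theta(\lambda)^Ty_A$. The circuit layers have norm at most one. By the Cauchy–Schwarz inequality, the variables in any layer therefore differ from their exact values by at most $2\sqrt{3\beta}\,E_A$ in norm. From (C4) and (4.1),

$$\sum_rf(r,\lambda(r))\le d+2+C\sqrt{q\beta}\,E_A.$$

Up to their violations, the constraints (C3) give $f(r,\lambda(r))\ge0$ for every $r$. If $w_k^{j,r}\ne\omega$, then $\theta(\lambda)\in S$ at the position $(r,\lambda(r))$, and they give the stronger inequality $f(r,\lambda(r))\ge\delta z_A(r,\lambda(r))$. The violations involved sum to at most $C\sqrt q\,E_A$. Hence

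$$\delta\sum_{r:\,w_k^{j,r}\ne\omega}z_A(r,\lambda(r))\le d+2+C\sqrt{q\beta}\,E_A. \tag{4.4}$$

Next fix $(j,r)$ and follow the string $w^{j,r}$ in the tree (C1) of the state $\sigma^j$. At each depth, bound the child not taken by the $z$-variable to which it is linked. At the leaf, use the link to the next state. This gives

$$t(j,r,\sigma^j,\emptyset)\le t(j+1,r,\sigma^{j+1},\emptyset)+\sum_{k=1}^hz_{(j,k,1-w_k^{j,r})}\big(r,\lambda^j_{a(k)}(r)\big)+2\sum_{i\in I_{j,r}}e_i.$$

The sets $I_{j,r}$ of constraints used are pairwise disjoint and have size $O(h^2)$.

Sum over $j$, average over $r$, and use the initial constraints in (C1). By (4.4) and $\sum_AE_A\le\sqrt{2hD}\,E$,

$$\frac1q\sum_rt(D,r,\sigma^D,\emptyset)\ge1-\frac{2hD(d+2)}{\delta q}-\frac{Ch\sqrt D}{\delta\sqrt q}\,E.$$

The second term is at most $1/6$ for large $M$, because $q=M^4$, $D\le M$ and $1/\delta\le CM^2$. The third is at most $1/6$ by the choice of $\varepsilon_M$. Thus $\sigma^D\in\mathcal L(x)$.

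Finally, apply (C5) layer by layer, for all $r$ together. The vector of all variables $t(D,r,\sigma,\emptyset)$ has norm at most $\sqrt q+2\sqrt{b+1}\,E\le2\sqrt q$. Each member of $\mathcal L(x)$ contributes at least $4q/9$ to its squared norm, so there are at most nine members. □

**Lemma 4.4.** *For large $M$, a deterministic method making at most $N$ evaluations returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon_M$ with probability at most $1/10$ over the hidden data.*

*Proof.* By Lemma 4.1, the answer in each hidden block is determined by one cell, and the query alone determines which cell. We say that the query *probes* this cell. For fixed $(j,a,r,c)$ there are $2b$ hidden blocks. So all evaluations together probe at most $2bN\le M/2$ of the $M$ corresponding directions.

Let $U$ be a table of independent uniform words, independent of the states. We can generate the answers as follows. A newly probed cell receives its word from $U$, unless it is the last cell of its row to be probed. In that case it receives the word that makes the sum of the row correct. Simultaneous probes are processed in a fixed order. This gives the right distribution, since the rows are disjoint and any $g-1$ words of a row are independent and uniform.

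Consider a second run with the same $U$ and the same states. During evaluation number $s$, it applies the rule for the last cell only at levels $j\le s-1$, and takes all other new words from $U$. In this run, the first $s$ answers depend only on $U,\sigma^0,\dots,\sigma^s$. Consequently, the first $j$ queries are independent of $\sigma^j$, and the output is independent of $\sigma^D$.

The two runs agree unless, for some $1\le j\le N$, the first $j$ queries of the second run probe an entire row of level $j$. For fixed $r$, the pairs

$$\big(\lambda_a^j(r),\theta(\lambda_a^j)\big),\qquad a=1,\dots,g,$$

are independent and uniform on $\mathbb F_q\times\Theta$. A given row is therefore completely probed by these queries with probability at most $(2bN/M)^g$.

By Lemma 4.3, success requires the output to determine a list of at most nine states containing $\sigma^D$. The probability of success is thus at most

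$$Dq\,(2bN/M)^g+9\cdot2^{-b}\le D/q+9\cdot2^{-b}, \tag{4.5}$$

which tends to zero as $M\to\infty$. □

**Theorem 4.5.** *Fix $d\ge3$, and let $\Lambda=LR/\varepsilon$ be sufficiently large. There are a dimension $n$ with $\log n=O(\log^3\Lambda)$, a subspace $\Omega\subseteq\mathbb R^n$, and a finite family of monotone $L$-Lipschitz mappings of the form (1.3), each with a zero in $\Omega\cap B(0,R)$, with the following property. Every randomized method making at most*

$$c\,\Lambda^{1-2/d}/\log^6\Lambda$$

*evaluations fails, with probability at least $9/10$ on some member of the family, to return $x\in\Omega$ with $\|F(x)\|\le\varepsilon$.*

*Proof.* Since $b$ has order $\log^2M$ and $h$ has order $\log^3M$,

$$R_M/\varepsilon_M\le Ch^2D/\delta\le CM^{d/(d-2)}\log^4M.$$

Choose the largest power of two $M$ for which the last expression is at most $\Lambda$. Then $N\ge c\Lambda^{1-2/d}/\log^6\Lambda$.

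Put $s=R/R_M$ and use the mappings $x\mapsto LsF(x/s)$, with $F$ from (4.3). By Lemma 4.2, they have the required zeros. A residual of at most $\varepsilon$ corresponds to $\|F(x/s)\|\le R_M/\Lambda\le\varepsilon_M$. Lemma 4.4 applies for every fixed value of the random choices of the method. Averaging over these choices proves the theorem. □

**Remark 4.6.** Polynomial dimension costs arbitrarily little in the exponent. For fixed $0<\eta<1$, take instead $g=\lceil6/\eta\rceil$ and $N=\lfloor M^{1-\eta}\rfloor$. Lemmas 4.2 and 4.3 are unchanged, and the left side of (4.5) still tends to zero. Now $h=O_\eta(\log M)$. For large $\Lambda$, we obtain the lower bound $\Lambda^{1-2/d-\eta}$ with $n\le\Lambda^{C(d,\eta)}$.

## 5. Applications to unconstrained sparse problems

The subspace $\Omega$ in Section 4 only identifies groups of at most four coordinates and sets the padding to zero. It can therefore be absorbed into the mapping without losing sparsity. We call a mapping *$s$-sparse* if each component depends on at most $s$ variables and each variable affects at most $s$ components.

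**Corollary 5.1.** *Fix $d\ge3$, and let $\Lambda=LR/\varepsilon$ be sufficiently large. Consider unconstrained equations whose mapping is monotone, $L$-Lipschitz and $4d$-sparse with a known pattern, and has a zero in $B(0,R)$. In some dimension with $\log n=O(\log^3\Lambda)$, any randomized method that reaches residual $\varepsilon$ with probability at least $1/2$ on all these equations needs at least $c\Lambda^{1-2/d}/\log^6\Lambda$ evaluations in the worst case.*

*Proof.* With $K$ and $\Omega$ as in (4.3), consider the Douglas–Rachford residual [21]

$$\widetilde F(w)=P_\Omega(w)-P_K(2P_\Omega(w)-w)=\tfrac12\big[w-(2P_K-I)(2P_\Omega-I)w\big].$$

Both reflections are nonexpansive, so $\widetilde F$ is monotone and $1$-Lipschitz. It vanishes at $x^*$. The projection $P_\Omega$ mixes groups of at most four coordinates, and $P_K$ acts on blocks of size $d$. Hence $\widetilde F$ is $4d$-sparse, with a pattern independent of the hidden data.

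One evaluation of $F$ simulates one evaluation of $\widetilde F$, and

$$\|\widetilde F(w)\|\ge\operatorname{dist}(P_\Omega(w),K)=\|F(P_\Omega(w))\|.$$

Apply Lemma 4.4 and rescale as in Theorem 4.5. □

The same construction gives a bound for partially separable minimization.

**Corollary 5.2.** *Fix $d\ge3$, and let $\Lambda'=LR^2/\varepsilon$ be sufficiently large. Consider sums $f=\sum_if_i$ of convex functions of at most $d$ variables each, with a known pattern in which every variable occurs in at most four terms. Suppose that $\nabla f$ is $L$-Lipschitz and that $f$ has a minimizer in $B(0,R)$. In each round, a method may obtain the value and gradient of every term, at a separate point for each term. In some dimension with $\log n=O(\log^3\Lambda')$, reaching $f(x)-\min f\le\varepsilon$ with probability at least $1/2$ requires at least $c(\Lambda')^{1/2-1/d}/\log^6\Lambda'$ rounds in the worst case.*

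*Proof.* In the original variables of (C1)–(C5), let $f_i$ be half the squared distance to constraint $i$. Then $\nabla f$ is $4$-Lipschitz and $\min f=0$. One evaluation of (4.3) simulates one round. The inequality $f\le\varepsilon_M^2/2$ says that the corresponding point of $\Omega$ has $\|F\|\le\varepsilon_M$. Apply Lemmas 4.2 and 4.4, choosing $M$ as in Theorem 4.5 with $\Lambda=\sqrt{\Lambda'/8}$, and rescale. □

Without any sparsity, these two problems are solved with $O(\Lambda)$ evaluations [5] and $O(\sqrt{\Lambda'})$ evaluations [7], respectively. As $d$ grows, the exponents in Corollaries 5.1 and 5.2 approach those of the dense problems.

## 6. Conclusions

For Lipschitz monotone equations with blocks of fixed size $d\ge2$ and a known convex constraint, the evaluation complexity in high dimension is $\Lambda^{1-2/d}$, up to powers of $\log(n\Lambda)$. The upper bound is deterministic, and the lower bound holds against randomized methods. The exponent is zero for $d=2$ and equals $1/3$ for $d=3$. For unconstrained equations, a known sparsity pattern of bounded degree can improve the dense exponent by only an amount that vanishes as the degree grows.

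These results concern evaluations in exact arithmetic. Algorithm 2.1 uses $L$ and $R$ and solves large auxiliary convex programs, and we make no claim about its running time. The upper bound does not cover tridiagonal mappings that fail to split into small blocks. For the problems of Section 5, we have not determined the exact exponent at a fixed $d$.
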